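# Tower-type complexity of systems of inverse-uniformly monotone operator equations in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent systems of equations $A_j(x)=f_j$ whose operators $A_j:X\to X^*$ are inverse-uniformly monotone of power $q$. The monotonicity constant and a ball containing a solution are given, and we count the operator evaluations made by a deterministic method. For $2<q<3$ we construct a method whose residual after $n$ evaluations is $O((\log^*n)^{-(3-q)/96})$ in every real Banach space. We also prove that in $\ell_1$, in $L_1$, and in some reflexive strictly convex spaces with the E-S property, no method has worst-case residual below $C^{-\log^*n}$. In these spaces the number of evaluations needed for accuracy $\varepsilon$ is therefore a tower of exponentials, whose height lies between $c\log(1/\varepsilon)$ and a power of $1/\varepsilon$. For $q\ge3$ the worst-case residual in the same spaces does not tend to zero.

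**Keywords:** system of operator equations, inverse-uniformly monotone operator, method of zero order, oracle complexity, reversible Markov chain.

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$. Both norms are written $\|\cdot\|$ and the pairing is written $\langle\cdot,\cdot\rangle$. Given monotone operators $A_j:X\to X^*$ and elements $f_j\in X^*$, we consider the system
$$A_j(x)=f_j,\qquad j=1,\dots,N,\tag{1.1}$$
and assume that it has a solution $x^0$.

Such systems are in general ill-posed [1]. Buong [6] and Thuy [16] regularize them by a single equation containing a generalized duality mapping $U^s$. The analysis in [16] rests on the two inequalities
$$\langle A_j(x)-A_j(y),x-y\rangle\ge m\|A_j(x)-A_j(y)\|^2,\tag{1.2}$$
$$\langle U^s(x)-U^s(y),x-y\rangle\ge m_U\|x-y\|^s.\tag{1.3}$$
The first restricts the operators and the second restricts the space. The regularized equation is treated in [16] in reflexive Banach spaces. The accompanying method of zero order, which only evaluates the operators, is given in Hilbert spaces. This raises the question of what a method of zero order can achieve without (1.3), and of how the answer depends on the exponent in (1.2).

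In this paper we replace that exponent by $q>2$. For $2<q<3$ we show that (1.1) can be solved to any residual with a number of evaluations independent of the space, also from sufficiently accurate inexact data. The main result is that this number cannot be bounded by any fixed number of iterated exponentials, even for one equation with exact data. For $q\ge3$ no bound exists at all. The lower bounds hold in every space containing uniformly complemented copies of $\ell_1^M$, and some of these spaces are reflexive, strictly convex and have the E-S property assumed in [16].

The rates known for related problems are powers of $n$. For (1.2) in Hilbert spaces see [7]. Under (1.3), mirror descent gives a power rate for every $q$ [12]. For gradients, the conditional gradient method gives a power rate in every norm [13], and optimal methods in $\ell_p$ are studied in [14]. For non-gradient monotone operators, Hough [10] recently proved convergence of the conditional gradient method on compact sets, and Harks [9] obtained rates on polytopes. Inverse-uniformly accretive systems are regularized in [3]. We know of no earlier non-elementary lower bound for monotone operator equations.

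Several ideas below come from other subjects. Ramsey's theorem was used in [2], and the passage from $2^L$ points to their $L$ dyadic depths in [5], to study private learning of thresholds. A related passage gives Moore's tower bound for Thompson's group [11]. We also use heavy paths in trees [15], inequalities for reversible Markov chains in the spirit of [4], and the resisting oracle of [12]. The difficulty here is that the hard example must be monotone. We obtain it by duality from a new Markov chain inequality, Theorem 2.2.

We now give the definitions.

**Definition 1.1.** An operator $A:X\to X^*$ is *inverse-uniformly monotone of power* $q\ge2$, with constant $m>0$, if
$$\langle A(x)-A(y),x-y\rangle\ge m\|A(x)-A(y)\|^q\qquad\forall x,y\in X.\tag{1.4}$$

Suppose that all $A_j$ satisfy (1.4) and that $\|x^0-x_*\|\le R$, where $x_*$, $R$ and $m$ are known. After replacing $A_j$ by $x\mapsto(m/R)^{1/(q-1)}(A_j(x_*+Rx)-f_j)$, we have
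$$m=1,\qquad f_j=0,\qquad \|x^0\|\le1.\tag{1.5}$$
We use this normalization from now on. The *residual* of $x$ is
$$r(x)=\Big(\frac1N\sum_{j=1}^N\|A_j(x)\|^q\Big)^{1/q}.$$

**Definition 1.2.** A *method of zero order with $n$ evaluations* is any deterministic rule that successively chooses at most $n$ points of $X$, receives $A_1,\dots,A_N$ at each of them, and returns a point of $X$. Each choice may depend arbitrarily on the values already received. We write $e_n(X,q,N)$ for the infimum over all such methods of the worst residual of the returned point, over all systems satisfying (1.4) and (1.5).

**Definition 1.3.** The space $X$ *contains uniformly complemented copies of $\ell_1^M$* if there is a $\Theta$ such that, for every $M$, there are linear maps $S:\ell_1^M\to X$ and $V:X\to\ell_1^M$ with $VS=I$, $\|S\|\le1$ and $\|V\|\le\Theta$.

Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, and let $\log^*n$ be the least $k$ with $\operatorname{tow}(k)\ge n$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$ and may change from line to line.

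## 2. Main results

We begin with the method. As in regularization theory, we allow inexact data.

**Theorem 2.1.** *Let $2\le q<3$, $n\ge2$, $N\ge1$, and let $X$ be any real Banach space. Suppose that each value $A_j(x)$ with $\|x\|\le1$ is received with an error of norm at most a known $\sigma\in[0,1]$. There is a method of zero order with $n$ evaluations which, for every system satisfying (1.4) and (1.5), returns a point $z$ with*
$$r(z)\le C\big((\log^*n)^{-(3-q)/96}+\sigma^{(3-q)/48}\big).$$

*Proof.* Put $A=\frac1N\sum_jA_j$. By convexity of $\|\cdot\|^q$, the operator $A$ satisfies (1.4) with $m=1$. Hence $\|A(x)-A(y)\|\le\|x-y\|^{1/(q-1)}$, and on the unit ball
$$\|A(x)\|\le2,\qquad\|A(x)-A(y)\|\le2\|x-y\|^{1/2},\qquad\langle A(x),x-x^0\rangle\ge r(x)^q.\tag{2.1}$$

Let $\kappa$ be a large integer, put $k=\kappa^4$ and $\theta=\kappa^{-2}$, and suppose that $\sigma\le\theta$. Let $M$ be the least integer such that every coloring of the $k$-subsets of $\{1,\dots,M\}$ with $(4\kappa^2+1)^k$ colors has a homogeneous set of size $2k$. The Erdős–Rado bound for Ramsey numbers [8] gives $\log^*M\le Ck$.

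*The method.* We choose $z_1,\dots,z_M$ successively in the unit ball. For a $k$-subset $I$, we evaluate the system at $z_I=\frac1k\sum_{i\in I}z_i$ as soon as this point is defined. A tilde marks quantities computed from the received values. We take for $z_i$ any point of the unit ball such that
$$\langle\tilde A(z_I),z_I-z_i\rangle\ge(\tilde r(z_I)-\theta)_+^q-2\theta\quad\text{for all $k$-subsets }I\subset\{1,\dots,i-1\}.\tag{2.2}$$
Such a point exists, because $x^0$ is one. The method returns a point $z_I$ with the least $\tilde r(z_I)$. It uses at most $2^M$ evaluations.

*A homogeneous set.* Color $I=\{s_1<\dots<s_k\}$ by the vector $(\lfloor\langle A(z_I),z_{s_l}\rangle/\theta\rfloor)_{l\le k}$. Relabel a homogeneous set, in order, as $\{1,\dots,2k\}$. There are numbers $b_l$ with $|b_l|\le3$ such that $|\langle A(z_I),z_{s_l}\rangle-b_l|\le\theta$ for every $k$-subset $I$ of this set. Replacing one element of $I$ changes $A(z_I)$ by at most $3\theta$, by (2.1). Therefore
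$$|\langle A(z_I),z_i\rangle-b_l|\le4\theta\tag{2.3}$$
whenever $i\notin I$, $i\le 2k$, and replacing $s_l$ by $i$ preserves the order of the elements.

Let $1\le i<i+\ell\le k$. Choose $I$ and $I'$ which differ exactly in their elements of ranks $i,\dots,i+\ell$, with this block of $I'$ lying entirely above the block of $I$. Testing $A(z_I)-A(z_{I'})$ on a point indexed by the upper block gives
$$\|A(z_I)-A(z_{I'})\|\ge|b_{i+\ell}-b_i|-5\theta.$$
By (2.1), it follows that
$$|b_{i+\ell}-b_i|\le C(\ell/k)^{1/2}.\tag{2.4}$$
Expanding $\langle A(z_I)-A(z_{I'}),z_I-z_{I'}\rangle$ with (2.3) and using (1.4), we also obtain
$$(|b_{i+\ell}-b_i|-5\theta)_+^q\le\frac{\ell+1}k\Big(\frac2{\ell+1}\sum_{j=0}^\ell b_{i+j}-b_i-b_{i+\ell}+10\theta\Big).\tag{2.5}$$

*The numbers $b_l$ are almost equal.* Take $\ell=\kappa^3$. Let $\chi(t)=t^2(1-t)^2$ on $[0,1]$ and $\chi=0$ elsewhere, and put $\chi_i=\chi(i/(k-\ell))$. Multiply (2.5) by $\chi_i$ and sum over $i$. Apart from the factor $(\ell+1)/k$, the coefficient of $b_i$ on the right is
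$$\frac2{\ell+1}\sum_{j=0}^\ell\chi_{i-j}-\chi_i-\chi_{i-\ell}.$$
This expression vanishes for affine sequences and $\chi'$ is Lipschitz, so it is $O(\kappa^{-2})$. Thus
$$\frac1k\sum_i\chi_i\,(|b_{i+\ell}-b_i|-5\theta)_+^q\le C\kappa^{-3}.$$
Put $\lambda=\kappa^{-(3-q)/4}$. For large $\kappa$ we have $\chi_i\ge\lambda^2/16$ when $\lambda k\le i\le(1-\lambda)k$. Hölder's inequality then gives
$$\frac1\ell\sum_{\lambda k\le i\le(1-\lambda)k}|b_{i+\ell}-b_i|\le C(\kappa^{q-3}\lambda^{-2})^{1/q}+\frac5\kappa\le C\lambda^{1/2}.$$
By telescoping, the left side bounds the difference between the means of $b$ over any two blocks of length $\ell$ that start in this range. Together with (2.4), this yields $\max b_l-\min b_l\le C\lambda^{1/2}$.

Apply (2.2) and (2.3) to the first $k$ elements $I$ of the homogeneous set and to its next element. We get $(\tilde r(z_I)-\theta)_+^q\le C\lambda^{1/2}$. The returned point therefore has residual at most $C\lambda^{1/(2q)}\le C\kappa^{-(3-q)/24}$.

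Finally, take the largest $\kappa$ with $2^M\le n$ and $\sigma\le\kappa^{-2}$. If no sufficiently large $\kappa$ is available, return $0$, for which $r(0)\le1$. $\square$

We turn to the lower bound. For $h\in\mathbb R^\nu$ put $h(J)=\sum_{s\in J}h(s)$ and
$$\|h\|_\circ=\max\{|h(J)|:J\subset\{1,\dots,\nu\}\text{ is an interval}\}.$$
For $a\in\mathbb R_+^\nu$, let $|a|=\sum_sa(s)$ be its mass and let $g(s)=\sum_{i\ge s}a(i)$ be its *tail* at $s$. Fix $2<p\le3$, put $\beta(t)=t^{p-1}$, and define the seminorm
$$\|d\|_a=|a|^{p-1}\Big|\sum_sd(s)\Big|+\sum_sg(s)^{p-1}|d(s)|.\tag{2.6}$$

We use two families of sets $J$, each with a distinguished subset $J^+$. In both cases $J^-=J\setminus J^+$.

* The *chain* consists of the sets $J=\{s,\dots,\nu\}$, with $J^+=\{s+1,\dots,\nu\}$.
* For $\nu=2^L$, the *tree* consists of the dyadic intervals $J$. Here $J^+$ is the half of $J$ with the larger $a$-mass (the left half in a tie), and $J^+=\emptyset$ if $J$ is a singleton.

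For either family put
$$W(a)=\sum_J\big(\beta(a(J))-\beta(a(J^+))\big)1_J.$$
By telescoping, $W(a)(s)=\beta(|a|)-\beta(g(s+1))$ for the chain, and $0\le W(a)\le\beta(|a|)$ for the tree.

Given $a,a'\in\mathbb R^\nu_+$, put $h=a'-a$ and $a^t=a+th$, and define
$$Q(a,a')=\int_0^1\sum_Ja^t(J^-)\,a^t(J)^{p-3}\big(h(J)^2+\epsilon\,h(J^-)^2\big)\,dt.$$
Here $\epsilon=0$ for the chain and $\epsilon=1$ for the tree. The sets $J^\pm$ refer to $a^t$, and terms with $a^t(J)=0$ are omitted.

**Lemma 2.1.** *With constants depending only on $p$, for both families and every member $J$,*
$$c\,|h(J)|^3\big(a(J)+a'(J)\big)^{p-3}\le Q(a,a')\le C\langle W(a')-W(a),h\rangle.$$

*Proof.* Write $\beta'_J=\beta'(a^t(J))$. The function $t\mapsto\langle W(a^t),h\rangle$ is Lipschitz. For almost every $t$, twice its derivative equals
$$\sum_J\big(\beta'_Jh(J)^2-\beta'_{J^+}h(J^+)^2\big)+\sum_J\big((\beta'_J-\beta'_{J^+})h(J)^2+\beta'_{J^+}h(J^-)^2\big).$$
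The first sum is nonnegative, because the nonempty sets $J^+$ are distinct members of the family. Concavity of $\beta'$ gives $\beta'_J-\beta'_{J^+}\ge c\,a^t(J^-)a^t(J)^{p-3}$. In the tree, $a^t(J^+)\ge a^t(J)/2$ unless $J$ is a singleton, in which case $J^-=J$. The right inequality follows.

For the left inequality, assume $h(J)\neq0$ and let $t\in[1/3,2/3]$, so that $|h(s)|\le3a^t(s)$ for all $s$. Follow the sequence $J_0=J$, $J_{i+1}=J_i^+$. As long as $a^t(J\setminus J_i)\le|h(J)|/6$, we have $|h(J_i)|\ge|h(J)|/2$. Since $a^t(J)\ge|h(J)|/3$, the masses $a^t(J_i^-)$ for these indices add up to at least $|h(J)|/6$. Keep only these terms in $Q$. $\square$

A *reversible pair* is a random pair $(u,v)$ in a finite set such that $(u,v)$ and $(v,u)$ have the same law. States of probability zero are discarded. A *field* assigns a vector $a_u\in\mathbb R_+^\nu$ to every state $u$. Its *defect* is
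$$d_u=Pa_u-a_u,\qquad\text{where }Pa_u=\mathbb E[a_v\mid u].$$
For any vectors $W_u$, symmetry gives
$$\mathbb E\langle W_v-W_u,a_v-a_u\rangle=-2\,\mathbb E\langle W_u,d_u\rangle.\tag{2.7}$$
Hence Lemma 2.1 implies
$$\mathbb EQ(a_u,a_v)\le C\,\mathbb E\|d_u\|_{a_u}\ \ \text{(chain)},\qquad\mathbb EQ(a_u,a_v)\le C\,\mathbb E|a_u|^{p-1}\|d_u\|_1\ \ \text{(tree)}.\tag{2.8}$$

**Theorem 2.2.** *Let $2<q<3$, $p=(q+2)/2$ and $\nu\ge2$. For every reversible pair and every field in $\mathbb R^\nu_+$ with $|a_u|\le1$,*
$$\mathbb E\|a_u-a_v\|_\circ^q\le C^{\log^*\nu}\,\mathbb E\|d_u\|_{a_u}.$$

The proof takes three lemmas, throughout which $q$ and $p$ are as in the theorem. Put $\gamma=1-p/q>0$ and
$$D(a,a')=\frac{\|a-a'\|_\circ}{|a|^\gamma+|a'|^\gamma},\qquad D(0,0)=0.$$
Let $K(\nu)$ be the least constant such that
$$\mathbb ED(a_u,a_v)^q\le K(\nu)\,\mathbb E|a_u|^{p-1}\|d_u\|_1\tag{2.9}$$
for all reversible pairs and all fields in $\mathbb R_+^\nu$. The function $K$ is nondecreasing. With $\beta$ applied coordinatewise,
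$$D(a,a')^q\le\|a-a'\|_\circ^p\le\nu^{p-1}\langle\beta(a)-\beta(a'),a-a'\rangle,$$
so (2.7) gives $K(\nu)\le2\nu^{p-1}$.

The first lemma splits a field by attaching marks to its mass. A mark is inherited from the neighboring state and is then updated by a prescribed rule. Let $\mathcal M$ be a finite set, and let $T_{u,s}:\mathcal M\to\mathcal M$ be given maps. Call a pair $(s,\omega)$ *admissible at $u$* if $\omega$ is in the range of $T_{u,s}$. Write $e_{s,\omega}$ for the unit vectors of $\mathbb R^{\{1,\dots,\nu\}\times\mathcal M}$.

**Lemma 2.2.** *For every field $a$ there is a field $\hat a_u(s,\omega)\ge0$, supported on admissible pairs and with $\sum_\omega\hat a_u(s,\omega)=a_u(s)$, which has the following property. Suppose that seminorms $\mathcal N_u$ and numbers $\Psi_u(s,\omega)\ge0$ satisfy*
$$\mathcal N_u(e_{s,\omega}-e_{s,T_{u,s}\omega})\le\Psi_u(s,\omega)-\Psi_u(s,T_{u,s}\omega)\tag{2.10}$$
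*for all $u,s,\omega$. Then, with the maximum taken over admissible marks,*
$$\mathbb E\,\mathcal N_u(P\hat a_u-\hat a_u)\le\mathbb E\langle\hat a_u,\Psi_v-\Psi_u\rangle+\mathbb E\sum_s|d_u(s)|\max_\omega\big(\Psi_u(s,\omega)+\mathcal N_u(e_{s,\omega})\big).\tag{2.11}$$

*Proof.* Let $T_u$ be the linear map $e_{s,\omega}\mapsto e_{s,T_{u,s}\omega}$. We seek $\hat a_u(s,\cdot)=a_u(s)\vartheta_{u,s}$, where $\vartheta_{u,s}$ is a probability vector on the admissible marks. Replace $\vartheta_{u,s}$ by $(T_uP\hat a_u)(s,\cdot)/Pa_u(s)$ when $Pa_u(s)>0$, and leave it unchanged otherwise. This defines a continuous self-map of a product of simplices, so it has a fixed point. At the fixed point,
$$T_uP\hat a_u=\hat a_u+\hat d_u,\qquad\text{where }\hat d_u(s,\cdot)=d_u(s)\vartheta_{u,s}.$$
By (2.10),
$$\mathcal N_u(P\hat a_u-\hat a_u)\le\langle P\hat a_u-T_uP\hat a_u,\Psi_u\rangle+\mathcal N_u(\hat d_u)=\langle P\hat a_u-\hat a_u-\hat d_u,\Psi_u\rangle+\mathcal N_u(\hat d_u).$$
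Take expectations and use $\mathbb E\langle P\hat a_u,\Psi_u\rangle=\mathbb E\langle\hat a_u,\Psi_v\rangle$. $\square$

In both applications $\Psi_u(s,\omega)=\Phi_{s,\omega}(a_u)$ for a function $\Phi_{s,\omega}$. Taylor's formula then bounds the first term on the right of (2.11) by
$$\mathbb E\sum_{s,\omega}\hat a_u(s,\omega)\Big(\big|\langle\nabla\Phi_{s,\omega}(a_u),d_u\rangle\big|+\int_0^1(1-t)\Big|\frac{d^2}{dt^2}\Phi_{s,\omega}(a^t)\Big|\,dt\Big),\tag{2.12}$$
where $a^t=(1-t)a_u+ta_v$. The inequality $(1-t)a_u\le a^t$ will let us compare the integral with $Q$.

The next lemma replaces the total mass in (2.9) by tails. For a set $E$ of indices put
$$G_u(E)=\max\{g_u(s):s\in E,\ a_u(s)>0\},$$
with $G_u(E)=0$ if $a_u(E)=0$.

**Lemma 2.3.** *For every field in $\mathbb R^\nu_+$ and every $\Sigma\subset\{1,\dots,\nu\}$, there is a function $Z(u,v)\ge0$ such that*
$$\mathbb EZ^q\le CK(\nu)\,\mathbb E\|d_u\|_{a_u}$$
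*and, whenever $E$ is the intersection of $\Sigma$ with an interval,*
$$|a_u(E)-a_v(E)|\le Z(u,v)\big(G_u(E)^\gamma+G_v(E)^\gamma\big).$$

*Proof.* For $g>0$ put $\tau(g)=2^{\lfloor\log_2g\rfloor}$, and put $\tau(0)=0$. The marks are $0$ and the numbers $\tau(g_u(s))$. The map $T_{u,s}$ keeps a mark $\tau$ if $\tau/2\le g_u(s)\le4\tau$, and replaces it by $\tau(g_u(s))$ otherwise. In particular, the mark $0$ carries no mass.

Choose a nonnegative $\phi\in C^2[0,\infty)$ which equals $2$ on $[0,1/2]$, vanishes on $[1,2]$, and equals $2t^{p-1}$ on $[4,\infty)$. Put
$$\Phi_{s,\tau}(a)=\tau^{p-1}\phi(g(s)/\tau)\quad(\tau>0),\qquad\Phi_{s,0}(a)=2g(s)^{p-1},$$
$$\mathcal N_u(f)=\sum_{s,\tau}\tau^{p-1}|f(s,\tau)|.$$
When a mark $\tau$ is replaced, $\Psi_u$ drops from $2\max(\tau,g_u(s))^{p-1}$ to $0$. This proves (2.10). For admissible marks, $\Psi_u(s,\tau)+\mathcal N_u(e_{s,\tau})\le Cg_u(s)^{p-1}$. So the last term of (2.11) is at most $C\,\mathbb E\|d_u\|_{a_u}$.

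For $\tau>0$, the first and second derivatives of $\Phi_{s,\tau}$ with respect to $g=g(s)$ are bounded by $Cg^{p-2}$ and $Cg^{p-3}$. Inside the expectation, the first-order part of (2.12) is therefore at most
$$C\sum_sa_u(s)g_u(s)^{p-2}\Big(\Big|\sum_id_u(i)\Big|+\sum_{i<s}|d_u(i)|\Big)\le C\|d_u\|_{a_u}.$$
The second-order part is at most $CQ(a_u,a_v)$ for the chain. By (2.8),
$$\mathbb E\,\mathcal N_u(P\hat a_u-\hat a_u)\le C\,\mathbb E\|d_u\|_{a_u}.$$

For $\tau>0$, consider the field $b^\tau_u=1_\Sigma\,\hat a_u(\cdot,\tau)$. It is supported where $g_u\le4\tau$, so $|b_u^\tau|\le4\tau$. Applying (2.9) to each of these fields gives
$$\sum_\tau\mathbb ED(b_u^\tau,b_v^\tau)^q\le CK(\nu)\,\mathbb E\|d_u\|_{a_u}.$$
Put $Z_0=\max_\tau D(b_u^\tau,b_v^\tau)$. The mark $\tau$ contributes at most $2(4\tau)^\gamma Z_0$ to $|a_u(E)-a_v(E)|$. It contributes nothing unless $\tau\le2\max(G_u(E),G_v(E))$. Summing the geometric series proves the lemma with $Z=CZ_0$. $\square$

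The key step is that taking a logarithm of the dimension costs only a constant factor.

**Lemma 2.4.** *For every $L\ge1$ we have $K(2^L)\le C\,(1+K(2L+2))$.*

*Proof.* Let $a$ be a field in $\mathbb R_+^{2^L}$, and put $\Delta=\mathbb E|a_u|^{p-1}\|d_u\|_1$. Adding a constant to all coordinates does not change the defect. By continuity we may therefore assume that all coordinates are positive.

Let $I_j(s)$ be the dyadic interval of depth $j$ containing $s$, for $0\le j\le L$. The *share* of an interval is its mass divided by the mass of its parent.

*Step 1: decomposition into fields of length $2L+2$.* A mark is a set $\omega\subset\{1,\dots,L\}$. We call $I_j(s)$ *flagged* if $j\in\omega$ or $j=0$. The map $T_{u,s}$ flags every $I_j(s)$ whose share at $u$ is at most $0.6$. It unflags every one whose share is at least $0.9$, and leaves the others unchanged. So, in an admissible pair, flagged intervals other than the root have share less than $0.9$, and unflagged intervals have share greater than $0.6$. Let $\hat a$ be given by Lemma 2.2.

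Order the set of *positions* $\{1,\dots,L+1\}\times\{0,1\}$ lexicographically. Suppose that $\xi=I_i(s)$ is flagged in $(s,\omega)$, and let $j$ be the least element of $\omega$ greater than $i$. The *position of $(s,\omega)$ for $\xi$* is $(j,0)$ if $I_j(s)$ is a left half, and $(j,1)$ if it is a right half. If there is no such $j$, the position is $(L+1,0)$.

Let $\Pi^\xi$ be the linear map that sends $e_{s,\omega}$ to the unit vector of this position, and to $0$ if $\xi$ is not a flagged interval of $(s,\omega)$. Put
$$b_u^\xi=\Pi^\xi\hat a_u,\qquad\mathcal N_u(f)=\sum_\xi\|\Pi^\xi f\|_{b_u^\xi}.$$
Clearly $|b_u^\xi|\le a_u(\xi)$. At most one half of an interval has share greater than $0.6$. Thus, at a given state, all runs of unflagged intervals below $\xi$ follow the same branch. This gives the following fact.

**(T)** If $(s,\omega)$ is admissible at $u$ and has position $(j,\cdot)$ for $\xi=I_i(s)$, then for $i<l\le j$ the tail of $b^\xi_u$ at $(l,0)$ is at most $a_u(I_{l-1}(s))$.

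*Step 2: the defects of these fields.* We claim that
$$\sum_\xi\mathbb E\|Pb_u^\xi-b_u^\xi\|_{b_u^\xi}=\mathbb E\,\mathcal N_u(P\hat a_u-\hat a_u)\le C\Delta.\tag{2.13}$$

Let $\omega'=T_{u,s}\omega$, and let $B$ be the symmetric difference of $\omega$ and $\omega'$. An interval $\xi=I_l(s)$ with $l\in B$ contributes at most $2a_u(I_l(s))^{p-1}$ to $\mathcal N_u(e_{s,\omega}-e_{s,\omega'})$.

Now let $\xi$ be flagged in both marks, with different positions $(j,\cdot)$ and $(j',\cdot)$. Then $l=\min(j,j')$ belongs to $B$, and different $\xi$ give different $l$. The first term of (2.6) vanishes. By (T) applied to $\omega'$, the second is at most $2a_u(I_{l-1}(s))^{p-1}$. Altogether,
$$\mathcal N_u(e_{s,\omega}-e_{s,\omega'})\le4\sum_{l\in B}a_u(I_{l-1}(s))^{p-1}.$$

Choose a smooth $\zeta:[0,1]\to[0,1]$ which equals $0$ on $[0,0.6]$ and $1$ on $[0.9,1]$. Put
$$\Phi_{s,\omega}(a)=4\sum_{j=1}^La(I_{j-1}(s))^{p-1}\,\zeta_j\Big(\frac{a(I_j(s))}{a(I_{j-1}(s))}\Big),$$
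where $\zeta_j=\zeta$ for $j\in\omega$ and $\zeta_j=1-\zeta$ otherwise. Each change of a flag lowers the corresponding $\zeta_j$ from $1$ to $0$. So (2.10) holds.

Call an interval *balanced* if both its halves have shares in $(0.1,0.9)$. For an admissible pair, the $j$-th term of $\Phi_{s,\omega}$ and its gradient vanish at $a_u$ unless $I_{j-1}(s)$ is balanced. Along any branch, the masses of the balanced intervals decrease geometrically. So do the masses of the flagged intervals. Hence
$$\Psi_u(s,\omega)+\mathcal N_u(e_{s,\omega})\le C|a_u|^{p-1},$$
and the last term of (2.11) is at most $C\Delta$. The first-order part of (2.12) is at most
$$C\,\mathbb E\sum_{J\text{ balanced}}a_u(J)^{p-1}\sum_{s\in J}|d_u(s)|\le C\Delta.$$

For the second-order part, fix an interval $J$, a half $I$ of it, and $t$. Consider the term of $\Phi$ belonging to $I$. With $h=a_v-a_u$, its second derivative at $a^t$ is bounded by
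$$Ca^t(J)^{p-3}\big(h(J)^2+h(J^-)^2\big)$$
when the share of $I$ lies in $(0.6,0.9)$. Otherwise it is bounded by $Ca^t(J)^{p-3}h(J)^2$. Its total weight in (2.12) is at most $(1-t)a_u(I)$. It can be nonzero in only two cases.

* The share of $I$ in $a^t$ is less than $0.9$. Then $(1-t)a_u(I)\le a^t(I)\le9a^t(J^-)$.
* This share is at least $0.9$, and $I$ is flagged in a pair admissible at $u$. Then $a_u(I)\le9a_u(J\setminus I)$ and $J^-=J\setminus I$. So again $(1-t)a_u(I)\le9a^t(J^-)$.

The second-order part is thus at most $C\,\mathbb EQ(a_u,a_v)$ for the tree. By (2.8) this is at most $C\Delta$, which proves (2.13).

Apply Lemma 2.3 to every field $b^\xi$, once with $\Sigma$ the set of all positions and once with $\Sigma$ the set of positions $(j,0)$. Let $Z$ be the maximum of all the resulting functions. By (2.13),
$$\mathbb EZ^q\le CK(2L+2)\,\Delta.\tag{2.14}$$

*Step 3: recovering $a$.* Fix $u$ and $v$, and let $Q=Q(a_u,a_v)$ for the tree. We show that
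$$D(a_u,a_v)\le C\,(Z+Q^{1/q}).\tag{2.15}$$
It suffices to estimate $h$ on initial segments. The whole set is covered by the field $b^\xi$ of the root, whose mass is $|a|$. So consider $\{s:s<s_0\}$, and write $I_j=I_j(s_0)$.

Call an interval $J$ *contested* if one half has share greater than $0.6$ at $u$ and the other has share greater than $0.6$ at $v$. In that case $|h(I)|\ge0.1(a_u(J)+a_v(J))$ for one of the halves $I$. Lemma 2.1 then gives $(a_u(J)+a_v(J))^p\le CQ$, and therefore
$$a_u(J)+a_v(J)\le CQ^{1/q}\big(|a_u|^\gamma+|a_v|^\gamma\big).\tag{2.16}$$
Let $I_k$ be the largest contested interval among the $I_j$, or put $k=L$ if there is none. Let $H$ be the set of indices to the left of $I_k$. By (2.16), it remains to estimate $h(H)$.

For $i<k$, choose a half $I_i'$ of $I_i$ such that the other half has share at most $0.6$ at both states. That other half is flagged whenever it occurs in an admissible pair. Let $e=e(i)$ be the least index in $[i,k)$ with $I_e'\ne I_{e+1}$, or $k-1$ if there is none.

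Consider a pair $(s,\omega)$, admissible at $u$ or at $v$, with position $(j,\cdot)$ for $\xi=I_i$. If $j\le e+1$, then $I_{j-1}(s)=I_{j-1}$, so the position determines $I_j(s)$. If $j>e+1$, then $s\in I_e'$, and $I_e'$ is either equal to $I_k$ or disjoint from it.

Define a set $E_i$ of positions as follows. It contains the positions $(j,0)$ with $i<j\le e+1$ for which $I_j$ is a right half. If $I_e'\subset H$, it also contains all positions with $j>e+1$. The pair has its position in $E_i$ exactly when $s\in H$ and $I_i$ is its smallest flagged interval containing $I_k$. Consequently,
$$a_w(H)=\sum_{i<k}b_w^{I_i}(E_i)\qquad\text{for }w\in\{u,v\}.\tag{2.17}$$

Up to positions that carry no mass, $E_i$ is obtained from $\{(j,0):j\le e+1\}$ in two operations. We remove the singletons $(j,0)$, $i<j\le e+1$, for which $I_j$ is a left half, and we possibly add one final interval. Lemma 2.3 applies to each of these sets.

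Let $\Gamma_w$ consist of $0$ and of the indices $j$ such that $I_j$ has share less than $0.9$ at $w$. Then $b_w^{I_i}=0$ unless $i\in\Gamma_w$. A removed singleton $(j,0)$ carries mass at $w$ only if $j\in\Gamma_w$, and then its tail is at most $a_w(I_{j-1})$ by (T). Hence (2.17) gives
$$|h(H)|\le Z\sum_{w\in\{u,v\}}\ \sum_{i\in\Gamma_w}\Big(2a_w(I_i)^\gamma+\sum_{j\in\Gamma_w,\ j>i}a_w(I_{j-1})^\gamma\Big)\le CZ\big(|a_u|^\gamma+|a_v|^\gamma\big).$$
The last step holds because the masses decrease geometrically along $\Gamma_w$. This proves (2.15).

Raise (2.15) to the power $q$, take expectations, and use (2.14) and (2.8). $\square$

*Proof of Theorem 2.2.* The map $\nu\mapsto2\lceil\log_2\nu\rceil+2$ brings any $\nu\ge2$ to a value at most $16$ in $O(\log^*\nu)$ steps. Lemma 2.4 therefore gives $K(\nu)\le C^{\log^*\nu}$. Now apply Lemma 2.3 with $\Sigma=\{1,\dots,\nu\}$, noting that $G_u\le1$. $\square$

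By duality we obtain a uniformly monotone map with a triangular structure.

**Lemma 2.5.** *Let $q>2$ and $\nu\ge2$. Put $\Lambda=C^{\log^*\nu}$ if $q<3$ and $\Lambda=C$ if $q\ge3$, with $C$ sufficiently large. There is a map $\mathbf a:\mathbb R^\nu\to\mathbb R_+^\nu$ such that:*

*(i) $\langle F-F',\mathbf a(F)-\mathbf a(F')\rangle\ge\|\mathbf a(F)-\mathbf a(F')\|_\circ^q$ for all $F,F'$;*

*(ii) if $F\le0$, then $\mathbf a(F)=0$;*

*(iii) if $F(\nu)=1$, then $|\mathbf a(F)|\ge1/(4\Lambda)$;*

*(iv) if $F(s)=F(k)$ for all $s\ge k$, then $\mathbf a(F)$ is supported in $\{1,\dots,k\}$.*

*Proof.* Let $\mathcal S=\{a\in\mathbb R_+^\nu:|a|\le1\}$. For $a\in\mathcal S$, let $\mathcal C(a)$ be the compact convex set of vectors $w$ of the form
$$w(s)=\lambda+y(s),\qquad|\lambda|\le\Lambda|a|,\quad|y(s)|\le\Lambda g(s).$$
We first find $w_a\in\mathcal C(a)$, for $a\in\mathcal S$, such that
$$\langle w_a-w_{a'},a-a'\rangle\ge\|a-a'\|_\circ^q\qquad\forall a,a'\in\mathcal S.\tag{2.18}$$

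If $q\ge3$, take a constant multiple of $W(a)$ for the chain with $p=3$. Lemma 2.1 gives (2.18), since $\|a-a'\|_\circ\le1$.

If $q<3$, take a finite subset of $\mathcal S$ and any reversible pair on it, with the identity as the field. The support function of $\mathcal C(a)$ dominates $\Lambda\|\cdot\|_a$. By (2.7) and Theorem 2.2, some choice of the vectors $w_a$ satisfies (2.18) in expectation. The minimax theorem gives one choice that works for all symmetric laws, and hence for all pairs in the finite subset. Compactness of $\prod_a\mathcal C(a)$ then gives (2.18) on all of $\mathcal S$.

Let $\mathcal W(a)$ be the convex hull of all limits of $w_{a_i}$ with $a_i\to a$. This multivalued map has a closed graph and nonempty compact convex values contained in $\mathcal C(a)$. Its values still satisfy (2.18). Put
$$\mathcal V(a)=\mathcal W(a)+2\Lambda\Big(\sum_{i<s}a(i)+\tfrac12a(s)\Big)_{s=1}^\nu.$$
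The added linear map has the nonnegative quadratic form $\Lambda(\sum_sh(s))^2$. So $\mathcal V$ also satisfies (2.18).

By Kakutani's theorem, for every $F$ there are $a\in\mathcal S$ and $w\in\mathcal V(a)$ with
$$\langle w-F,a'-a\rangle\ge0\qquad\forall a'\in\mathcal S.\tag{2.19}$$
Adding two such inequalities shows that $a$ is unique and that $\mathbf a(F)=a$ satisfies (i). Property (ii) follows from $\mathcal V(0)=\{0\}$. If $F(\nu)=1$ and $|a|<1$, then (2.19) gives $1\le w(\nu)\le4\Lambda|a|$. This proves (iii).

For (iv), solve (2.19) on the face of $\mathcal S$ consisting of the vectors supported in $\{1,\dots,k\}$, and call the solution $(a,w)$. Then $g(k)=a(k)$ and $g(s)=0$ for $s>k$. For $s>k$ it follows that
$$w(s)-w(k)\ge-\Lambda a(k)+\Lambda a(k)=0,$$
while $F(s)=F(k)$. So moving the mass of any $a'\in\mathcal S$ from the indices $s>k$ to $k$ does not increase $\langle w-F,a'\rangle$. Hence $(a,w)$ solves (2.19) on all of $\mathcal S$, and $a=\mathbf a(F)$. $\square$

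**Theorem 2.3.** *Let $X$ contain uniformly complemented copies of $\ell_1^M$, and let $N\ge1$ and $n\ge2$. Then*
$$e_n(X,q,N)\ge c\,C^{-\log^*n}\quad\text{if }2<q<3,\qquad\qquad e_n(X,q,N)\ge c\quad\text{if }q\ge3.$$
*Here $C$ depends only on $q$, and $c>0$ depends only on $q$ and the constant $\Theta$ of Definition 1.3.*

*Proof.* Taking all the operators equal reduces the claim to $N=1$. Put $\nu=n+1$ and $M=(4\nu^2)^\nu$.

It suffices to treat $X=\ell_1^M$. Indeed, suppose that $A$ satisfies (1.4) on $\ell_1^M$ with constant $m$ and has a zero $x^0$. Then $V^*AV$ satisfies (1.4) on $X$ with constant $m\Theta^{-q}$ and vanishes at $Sx^0$. Also $\|V^*A(Vz)\|\ge\|A(Vz)\|$. A method in $X$ therefore yields a method in $\ell_1^M$, with the loss of a constant factor.

Fix a method in $\ell_1^M$. We may assume that it makes exactly $n$ evaluations, at $z_1,\dots,z_n$, and returns $z_\nu$. We construct nested sets $\{1,\dots,M\}=B_0\supset B_1\supset\dots\supset B_\nu$ and functionals $\varphi_1,\dots,\varphi_\nu\in\ell_\infty^M$ such that
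$$\|\varphi_k-1_{B_k}\|_\infty\le\frac1{4\nu},\qquad\varphi_k(z_i)=0\quad(i\le k).\tag{2.20}$$

Suppose that $z_1,\dots,z_k$ are known. Their span has an Auerbach basis $y_1,\dots,y_d$ with $d\le\nu$. This is a basis of unit vectors whose coordinate functionals have norm one. Split $B_{k-1}$ into $4\nu^2$ blocks of equal size. One of the blocks, which we call $B_k$, satisfies $\sum_l|\langle1_{B_k},y_l\rangle|\le1/(4\nu)$. The restriction of $1_{B_k}$ to the span then has norm at most $1/(4\nu)$. Subtracting a Hahn–Banach extension of this restriction from $1_{B_k}$ gives $\varphi_k$.

The final operator will be
$$A(x)=-\sum_{s=1}^\nu\mathbf a(F_x)(s)\,\varphi_s,\qquad F_x(s)=1-\varphi_s(x).$$
By (2.20), $F_{z_k}(s)=1$ for all $s\ge k$, whatever functionals are chosen later. By Lemma 2.5(iv), the value $A(z_k)$ is thus determined by $\varphi_1,\dots,\varphi_k$. We give this value to the method, which then selects $z_{k+1}$. All answers agree with the final operator.

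The sets $B_s$ are nested, so for every $h\in\mathbb R^\nu$,
$$\Big\|\sum_sh(s)\varphi_s\Big\|_\infty\le\|h\|_\circ+\frac{\|h\|_1}{4\nu}\le2\|h\|_\circ.$$
By Lemma 2.5(i),
$$\langle A(x)-A(y),x-y\rangle=\langle F_x-F_y,\mathbf a(F_x)-\mathbf a(F_y)\rangle\ge2^{-q}\|A(x)-A(y)\|^q.$$

The set $B_\nu$ is a single index. Let $x^0$ be twice the corresponding unit vector. Then $\varphi_s(x^0)\ge1$ for all $s$, so $A(x^0)=0$ by (ii). On the other hand $F_{z_\nu}(\nu)=1$, and (iii) gives
$$\|A(z_\nu)\|\ge-\tfrac12\langle A(z_\nu),x^0\rangle\ge\tfrac12|\mathbf a(F_{z_\nu})|\ge\frac1{8\Lambda}.$$
Rescaling to (1.5) changes this bound by a factor depending only on $q$. $\square$

Theorems 2.1 and 2.3 together give the announced result.

**Corollary 2.1.** *Let $X$ contain uniformly complemented copies of $\ell_1^M$, and let $N\ge1$. Let $n(\varepsilon)$ be the least $n$ with $e_n(X,q,N)\le\varepsilon$. If $2<q<3$, then for all sufficiently small $\varepsilon>0$,*
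$$\operatorname{tow}\big(\lfloor c\log(1/\varepsilon)\rfloor\big)\le n(\varepsilon)\le\operatorname{tow}\big(\lceil C\varepsilon^{-96/(3-q)}\rceil\big).$$
*If $q\ge3$, then $n(\varepsilon)=\infty$ for all sufficiently small $\varepsilon>0$.*

**Remark 2.1.** The corollary shows that the complexity is finite and non-elementary for $2<q<3$, but it does not determine the height of the tower. We do not know whether that height is logarithmic or a power of $1/\varepsilon$. We have not tried to optimize the number $96$.

## 3. Examples

**Example 3.1.** The range $2<q<3$ contains familiar operators. For $3/2<s<2$, the map $x\mapsto|x|^{s-2}x$ from $L_s$ to its dual satisfies (1.4) with $q=s/(s-1)\in(2,3)$. More generally, the gradient of a convex function satisfies (1.4) when it is Hölder continuous with exponent $1/(q-1)$. For gradients, power rates are available in every norm [13]. Thus Theorem 2.3 describes a difficulty caused by non-potential operators.

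**Example 3.2.** Theorem 2.3 applies to $\ell_1$ and $L_1[0,1]$. It also applies, with $\Theta=2$, to
$$X=\Big(\bigoplus_{M\ge1}\ell^M_{1+1/M}\Big)_{\ell_2},$$
because $M^{1/(M+1)}\le2$. This space is reflexive, and both it and its dual are strictly convex. As an $\ell_2$-sum of finite-dimensional spaces it has the E-S property: weak convergence together with convergence of norms implies norm convergence. So it has all the qualitative geometric properties assumed in [16]. These properties alone do not ensure any elementary complexity bound for $2<q<3$.

**Example 3.3.** For comparison, we check that the restriction $q>2$ in Theorem 2.3 cannot be dropped. Let $q=2$ and $A=\frac1N\sum_jA_j$. For a bounded convex set $B$ put
$$\ell_x(z)=\sup_{z'\in B}\langle A(x),z-z'\rangle.$$
Suppose that, for some $\kappa\le1$, a method with $n$ evaluations finds in every such $B$ a point $x$ with $\ell_x(x)\le\kappa(\operatorname{diam}B)^2$. One evaluation followed by a linear minimization achieves $\kappa=1$, up to an arbitrarily small error.

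Scale so that $\operatorname{diam}B=1$. Run the method on $B$ to get $x$, and then on $(x+B)/2$ to get $y=(x+z)/2$. Then $\ell_x(x)\le\kappa$ and $\ell_y(z)\le\kappa/2$. With $\delta=\|A(x)-A(y)\|$, inequality (1.2) gives
$$\ell_y(y)\le\ell_y(z)+\tfrac12\ell_x(x)-\tfrac12\ell_x(z)-\delta^2.$$
Since $\ell_x(z)\ge\max(0,\ell_y(z)-\delta)$, we have $\frac12\ell_x(z)\ge\frac\kappa2(\ell_y(z)-\delta)$. It follows that $\ell_y(y)\le\kappa-3\kappa^2/16$.

Hence $2^k$ evaluations achieve $\kappa=O(1/k)$. Taking for $B$ the unit ball and using (2.1), we get $e_n(X,2,N)\le C(\log n)^{-1/2}$ in every Banach space.

In the spaces of Example 3.2, therefore, the complexity is at most exponential in $\varepsilon^{-2}$ for $q=2$, is of tower type for every $q\in(2,3)$, and is infinite for small $\varepsilon$ when $q\ge3$.
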